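# Invariant prediction with irrelevant variables: optimal sample sizes and confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it cost to record variables that have nothing to do with the response? In invariant causal prediction they leave the identifiable causes unchanged, but each of their subsets is a rival explanation that must be excluded. We determine the cost up to constants. Take two Gaussian environments, $p$ predictors of which boundedly many are relevant, and a cause whose omission violates invariance by $\theta$. If the means of the irrelevant variables shift by $\kappa$ in total, certifying the cause with familywise error control takes order $p+(1+\kappa^2\sqrt p)/\theta^2$ observations. If each candidate set is tested on its own columns, as is customary, it takes order $p/\theta+(1+\kappa^2p)/\theta^2$, even with the best possible tests. The optimal procedure screens the variables and then bounds what the discarded ones could explain. It runs in polynomial time and has finite-sample coverage for arbitrary predictor and error distributions. Its intervals for identifiable causal coefficients keep length $n^{-1/2}$ for $p$ up to a fraction of $n$, whereas the customary construction loses this rate beyond $p\asymp\sqrt n$.

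## 1 Introduction

Peters, Bühlmann and Meinshausen (2016) infer the direct causes of a response $Y$ from data gathered in several environments. For every set $S$ of predictors they test whether the regression of $Y$ on $X_S$ is the same in all environments, and they report the intersection of the accepted sets. With probability at least $1-\alpha$ this contains only causes, whether or not the causes are identifiable. Their tests for $S$ use only the response, the environment labels and the columns in $S$. So do the later tests of Heinze-Deml et al. (2018) and Pfister et al. (2019). We call such procedures *local*.

Their limited power has prompted several responses. Li and Goeman (2024) relax the error criterion. Martinet et al. (2022) and Zhang et al. (2026) test one variable at a time by minimising an invariance score, with asymptotic error control. Fan et al. (2024) obtain estimation rates under an identification condition. Patel (2026) proves recovery under a margin condition, assuming that a screening step retains the causes. On the negative side, Goddard et al. (2022) give lower bounds for recovering a support of known size, and Gu et al. (2025) prove that finding invariant sets is NP-hard. To our knowledge, the sample size that the original guarantee requires as $p$ grows has not been determined, and it has not been asked whether locality loses information.

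### 1.1 Data with irrelevant variables

Let the environments be $e\in\mathcal E=\{1,2\}$, and let

$$X_1^e\sim\mathcal N(\theta 1_{e=2},\tfrac12),\qquad Y^e=X_1^e+\varepsilon^e,\qquad \varepsilon^e\sim\mathcal N(0,\tfrac12),\tag{1}$$

with $0<\theta\le1$. Let $X_2,\dots,X_p$ be independent noise. Every invariant set contains $X_1$, since nothing else explains the shift of $Y$.

Heuristically, adjusting for one noise variable changes the estimated shift by a product of two chance correlations, which has order $1/n$. The variables for which this change has the right sign together remove a shift of order $p/n$, and a local test cannot tell that they were selected. The full data say more. They show, to within $\sqrt p/n$, that these variables are jointly no more associated with $Y$ and the environment than noise would be. Hence no subset of them can truly explain a shift beyond $\sqrt p/n$.

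### 1.2 New contribution

We prove matching upper and lower bounds for both kinds of procedure. The resulting orders are as follows.

| | best valid procedure | best local procedure |
|---|---|---|
| sample size to certify a cause | $p+(1+\kappa^2\sqrt p)/\theta^2$ | $p/\theta+(1+\kappa^2p)/\theta^2$ |
| largest $p$ with intervals of length $n^{-1/2}$ | $n$ | $\sqrt n$ |

For $\kappa=0$ and $\theta=p^{-1/2}$, for example, the sample sizes are $p$ and $p^{3/2}$. The gain does not come from stronger assumptions. Our procedure is valid under invariance alone, while the lower bounds apply even to procedures that are valid only for Gaussian data. The procedure also makes pre-screening (Peters et al., 2016, Section 3.4) valid when the screening loses causes.

Several ingredients are borrowed. The gap between $p$ and $\sqrt p$ is familiar from signal detection (Ingster and Suslina, 2003) and honest confidence balls (Li, 1989; Robins and van der Vaart, 2006). Our U-statistics are close to those of Chen and Qin (2010). Bounding omitted variable bias by a product of two associations is standard in sensitivity analysis (Cinelli and Hazlett, 2020), and Armstrong et al. (2020) build intervals from an assumed bound on the influence of many controls. We estimate such a bound from the data. Variation of a coefficient over sets of controls goes back to Leamer (1983), and Fan et al. (2018) study spurious correlation with selected noise. Verzelen and Gassiat (2018) prove an impossibility for unknown covariance that is related to Theorem 3(ii).

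### 1.3 Organization

Section 2 defines the problem. Section 3 gives the procedures and proves their coverage. Section 4 states the optimality results, whose proofs are in the appendices. Section 5 discusses limitations.

## 2 Invariance, locality and margins

We have $n$ independent observations of $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$ from each of two environments, with $p\ge2$. Fix $\alpha\in(0,1/2)$.

**Assumption 1** (Peters et al., 2016). There is a vector $\gamma^*$ with support $S^*$ such that $Y^e-X^e\gamma^*$ is independent of $X^e_{S^*}$ and its law does not depend on $e$.

The hypothesis $H_{0,\gamma,S}$ states that $\operatorname{supp}\gamma\subseteq S$ and that $Y^e-X^e\gamma$ is independent of $X^e_S$, with a law not depending on $e$. The hypothesis $H_{0,S}$ states that this holds for some $\gamma$. The set $S(\mathcal E)$ of identifiable causal predictors is the intersection of all $S$ for which $H_{0,S}$ is true.

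### 2.1 Valid and local procedures

**Definition 1.**

(i) An estimator $\hat S$ is *valid* if $P[\hat S\subseteq S^*]\ge1-\alpha$ whenever Assumption 1 holds. A confidence set $\hat\Gamma$ is valid if likewise $P[\gamma^*\in\hat\Gamma]\ge1-\alpha$.

(ii) $\hat S$ is *local* if it is the intersection of the sets $S$ accepted by level-$\alpha$ tests of $H_{0,S}$, where the test for $S$ uses only the labels and the observations of $(Y,X_S)$.

(iii) $\hat\Gamma=\bigcup_S\hat\Gamma_S$ is *local* if each $\hat\Gamma_S$ uses only those data and covers $\gamma$ with probability at least $1-\alpha$ under $H_{0,\gamma,S}$.

Local procedures are valid. The convention adopted when all sets are rejected will not matter.

### 2.2 Cores and margins

Power will be measured on Gaussian models. If $X^e$ has mean $\mu^e$ and covariance $\Sigma^e$, the *shift* $k(G)$ of a set $G$ of predictors is given by

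$$k(G)^2=(\mu^1_G-\mu^2_G)^t(\Sigma_G^1+\Sigma_G^2)^{-1}(\mu^1_G-\mu^2_G).$$

**Definition 2.** A model in $\mathcal G(d,\kappa)$ consists of two nonsingular Gaussian laws satisfying Assumption 1 and a set $B$ with $|B|\le d$, such that $X^e_{B^c}$ is independent of $(Y^e,X_B^e)$ for each $e$ and $k(B^c)\le\kappa$. We call $(Y,X_B)$ the *core* and the other variables *irrelevant*.

The set $B$ is unknown and may contain descendants of $Y$. The covariance of the irrelevant variables is arbitrary and may depend on $e$.

For $\gamma$ supported in $B$, put $R^e=Y^e-X^e\gamma$ and $\sigma^2=\max_e\operatorname{Var}R^e$. Let $\rho_e(\gamma)$ be the multiple correlation of $R^e$ with $X^e_{\operatorname{supp}\gamma}$, with $\rho_e(0)=0$.

**Definition 3.** The *defect* of $\gamma$ and the *margin* of variable $j$ are

$$\delta(\gamma)=\max\Big\{\frac{|ER^1-ER^2|}{\sigma},\ \frac{|\operatorname{Var}R^1-\operatorname{Var}R^2|}{\sigma^2},\ \rho_1(\gamma),\ \rho_2(\gamma)\Big\},$$

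$$\Delta_j=\inf\{\delta(\gamma):\operatorname{supp}\gamma\subseteq B\setminus\{j\}\}.$$

Suppose the defect tends to zero along vectors with a common support $T$. These vectors then converge to the regression vector on $T$ in both environments, and $H_{0,T}$ holds. As irrelevant variables change no regression, it follows that $S(\mathcal E)=\{j:\Delta_j>0\}$. In example (1), $\Delta_1=\theta$.

## 3 Estimation with certified screening

This section makes no Gaussian or moment assumptions. The integer $d\ge1$ is a tuning parameter, and coverage does not require $|S^*|\le d$.

### 3.1 A bound for fixed directions

A spuriously invariant coefficient vector is aligned with the sampling noise. The true vector is fixed, so it is unlikely to be. The following lemma quantifies this.

For $\xi_1,\dots,\xi_m\in\mathbb R^q$ with $m\ge2$ and average $\bar\xi$, and constants $L>0$ and $\beta\in(0,1)$, define

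$$Q_k=\frac1{m(m-1)}\sum_{i\ne i'}(\xi_i^t\xi_{i'})^k,\qquad t(\xi)^2=4(Q_1)_++\frac{77\sqrt{Q_2}}{\beta m}+\Big(\frac{36L}{\beta m}\Big)^2.$$

If some $\|\xi_i\|$ exceeds $L$, set $t(\xi)=\infty$ instead.

**Lemma 1.** *If the $\xi_i$ are i.i.d. with any distribution, then $P[|u^t\bar\xi|>t(\xi)]\le\beta$ for every fixed unit vector $u$.*

**Proof.** Replacing $\xi_i$ by $\xi_i1\{\|\xi_i\|\le L\}$ changes nothing when $t(\xi)<\infty$, so assume $\|\xi_i\|\le L$. Put $M=E\xi\xi^t$, $x=\|E\xi\|^2$ and $y=\|M\|_F/m$. The variance formula for U-statistics gives

$$EQ_1=x,\qquad \operatorname{Var}Q_1\le4xy+4y^2.\tag{2}$$

Let $z^2=3/\beta$. By Chebyshev's inequality, outside an event of probability $\beta/3$ we have $x\le Q_1+2z\sqrt{xy}+2zy$, and hence $x\le2Q_1+8z^2y$.

Apply the same bound to the vectors $\xi_i\otimes\xi_i$. Their mean has norm $\|M\|_F$. Their second-moment matrix has Frobenius norm $\{E(\xi_1^t\xi_2)^4\}^{1/2}\le L^2\|M\|_F$. Outside a second event of probability $\beta/3$, therefore, $\|M\|_F^2\le2Q_2+8z^2L^2\|M\|_F/m$, which gives

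$$\|M\|_F\le\sqrt{2Q_2}+8z^2L^2/m.$$

Outside a third such event, $|u^t\bar\xi|\le\sqrt x+z\sqrt y$. Together these yield $(u^t\bar\xi)^2\le4Q_1+18z^2y\le t(\xi)^2$. $\square$

### 3.2 A global and a local proposal

Let $m=\lfloor n/6\rfloor\ge2$. From half of the data we form three samples of $m$ differences, using each observation at most once and dividing each difference by $\sqrt2$. Sample $e\in\{1,2\}$ contains differences within environment $e$. Sample $0$ contains differences between environments 1 and 2. These are the *pilot* samples. The other half of the data gives three *main* samples in the same way.

A *form* is a linear combination of $Y,X_1,\dots,X_p$. For $e=1,2$, let $s_e(F)^2$ be the average of $F^2$ over pilot sample $e$, and put $s_0^2=(s_1^2+s_2^2)/2$. For $e=0,1,2$, let $\langle F,F'\rangle_e$ be the average of $FF'$ over main sample $e$, and put $\|F\|_e^2=\langle F,F\rangle_e$.

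Screening uses two pilot scores:

- $\widehat{\mathrm{cc}}(A,G)$ is the top canonical correlation between $(Y,X_A)$ and $X_G$ with respect to $s_e^2$, maximised over $e=1,2$.
- $\hat k(G)$ is the largest average, over pilot sample 0, of a form $W$ in $X_G$ with $s_0(W)=1$.

The constants are

$$\beta=\frac{\alpha}{(2d+7)(2d+1)^d},\qquad c_0=\sqrt{\frac{d+1}\beta},\qquad \tau_0=\frac{c_0}{\sqrt m},\qquad L^2=m\sqrt p.$$

> **Method A: certified screening**
>
> 1) Check that $s_1^2,s_2^2$ are positive definite and that all forms satisfy
> $$\tfrac12s_e(F)\le\|F\|_e\le2s_e(F)\ \ (e=1,2),\qquad \|F-\langle F,1\rangle_0\|_0\le2s_0(F).\tag{3}$$
> If not, return $\hat S=\emptyset$ and $\hat\Gamma=\mathbb R^p$.
>
> 2) Build a list $\mathcal L$ of sets, starting from $\emptyset$. For each listed $A$ with $|A|<d$ and $A^c\neq\emptyset$, choose nonempty $G_1,G_2\subseteq A^c$ of size at most $d$ that maximise $\widehat{\mathrm{cc}}(A,\cdot)$ and $\hat k$, respectively. Add $A\cup\{j\}$ to the list for every $j\in G_1\cup G_2$.
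>
> 3) For $A\in\mathcal L$, use the pilot data to choose $s_e$-orthonormal bases $(f_i^e)_i$ of the forms in $(Y,X_A)$ and $Z^e$ of the forms in $X_{A^c}$. With $\hat t(\xi)=\min\{\|\bar\xi\|,t(\xi)\}$ evaluated on main sample $e$, put
> $$\hat\rho_A^2=\max_{e=1,2}\sum_i\hat t(f_i^eZ^e)^2,\qquad \hat\kappa_A=\hat t(Z^0),$$
> $$\omega_A=8\hat\rho_A+32\tau_0,\qquad \tau_A=8\tau_0+49c_0\omega_A^2.$$
>
> 4) If $\omega_A>1$, put $\mathcal C_A=\mathbb R^A$. Otherwise let $\mathcal C_A$ contain those $g\in\mathbb R^A$ for which $U=Y-X_Ag$ satisfies
> $$\begin{aligned}|\langle F,U\rangle_e|&\le\tau_As_e(F)s_e(U)\quad\text{for }e=1,2\text{ and all forms }F\text{ in }X_{\operatorname{supp}g},\\ |\langle U,1\rangle_0|&\le(\tau_A+\hat\kappa_A\omega_A)s_0(U),\\ \big|\|U\|_1^2-\|U\|_2^2\big|&\le\tau_A(\|U^2\|_1+\|U^2\|_2).\end{aligned}\tag{4}$$
>
> 5) Return $\hat\Gamma=\{\gamma:\gamma_A\in\mathcal C_A\text{ for all }A\in\mathcal L\}$. Put $j$ in $\hat S$ if, for some listed $A\ni j$, no $g\in\mathcal C_A$ has $g_j=0$.

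Thus invariance is tested on a few small sets, with a tolerance for what the discarded variables could contribute. A variant will turn out to be optimal among local procedures.

> **Method B: a local version**
>
> For every $S$, run Method A on $(Y,X_S)$ alone, with $\hat t(\xi)=\|\bar\xi\|$. Let $\hat\Gamma_S$ be the resulting confidence set, padded with zeros. Reject $H_{0,S}$ if $\hat\Gamma_S$ is empty, and form $\hat S$ and $\hat\Gamma$ as in Definition 1.

**Theorem 1.** *Under Assumption 1, both methods satisfy $P[\gamma^*\in\hat\Gamma\text{ and }\hat S\subseteq S^*]\ge1-\alpha$. Method B is local.*

**Proof.** Condition on the pilot data. The list has at most $\sum_{i\le d}(2d)^i\le(2d+1)^d$ members. It therefore suffices to show $P[\gamma_A^*\notin\mathcal C_A]\le(2d+7)\beta$ for each listed $A$ and either choice of $\hat t$. The claims for Method B follow by applying this to $(Y,X_S)$.

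Put $U=Y-X_A\gamma_A^*$, $W=X_{A^c}\gamma^*_{A^c}$ and $R=U-W$. In all three main samples, the values of $R$ are i.i.d. from one symmetric law and independent of the values of $X_{S^*}$.

If $\mathbf r\in\mathbb R^m$ has i.i.d. symmetric entries and $\Pi$ is an independent orthogonal projection of rank at most $d+1$, then $E[\mathbf r^t\Pi\mathbf r/\mathbf r^t\mathbf r]\le(d+1)/m$, with $0/0=0$. By Markov's inequality, each of the following four statements fails with probability at most $\beta$:

$$\begin{aligned}|\langle R,F\rangle_e|&\le\tau_0\|R\|_e\|F\|_e\quad\text{for all }F\in\operatorname{span}(W,X_{S^*\cap A})\qquad(e=1,2),\\ |\langle R,1\rangle_0|&\le\tau_0\|R\|_0,\\ \big|\|R\|_1^2-\|R\|_2^2\big|&\le\tau_0(\|R^2\|_1+\|R^2\|_2).\end{aligned}\tag{5}$$

For the last one, $\mathbf r$ consists of the differences of $R^2$ between samples 1 and 2.

Since $W$ is a fixed form, at most $2d+3$ applications of Lemma 1 give

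$$|\langle F,W\rangle_e|\le\hat\rho_As_e(F)s_e(W)\ \ (e=1,2),\qquad|\langle W,1\rangle_0|\le\hat\kappa_As_0(W)\tag{6}$$

for all forms $F$ in $(Y,X_A)$, outside an event of probability $(2d+3)\beta$. Where $\hat t=\|\bar\xi\|$, the Cauchy–Schwarz inequality replaces the lemma.

It remains to deduce (4) from (3), (5) and (6) when $\omega_A\le1$. In that case $\tau_0\le1/32$. Write $u_e=s_e(U)$ and $w_e=s_e(W)$. For $e=1,2$,

$$w_e^2/4\le\|W\|_e^2=\langle U,W\rangle_e-\langle R,W\rangle_e\le\hat\rho_Au_ew_e+4\tau_0(u_e+w_e)w_e.$$

Hence $w_e\le\omega_Au_e$ and $s_e(R)\le2u_e$, and both bounds extend to $e=0$.

For $F$ in $X_{S^*\cap A}$ we obtain $|\langle F,U\rangle_e|\le(8\tau_0+\omega_A^2/8)s_e(F)u_e$. This gives the first line of (4).

Next, $|\langle R,1\rangle_0|\le\tau_0(|\langle R,1\rangle_0|+4u_0)$, so $|\langle U,1\rangle_0|\le(5\tau_0+\hat\kappa_A\omega_A)u_0$. This gives the second line.

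Finally, using $\|W^2\|_e\le\sqrt m\|W\|_e^2$,

$$\big|\|U\|_e^2-\|R\|_e^2\big|\le\tfrac{17}4\omega_A^2u_e^2,\qquad\tau_0\|R^2\|_e\le2\tau_0\|U^2\|_e+8c_0\omega_A^2u_e^2.$$

Since $u_e^2\le4\|U^2\|_e$ and $c_0\ge1$, the third line follows from (5). $\square$

### 3.3 Computational cost

For fixed $d$, Method A needs polynomially many arithmetic operations. Step 2 solves $O(p^d)$ eigenvalue problems of bounded size, and steps 1 and 3 are matrix computations. Step 5 decides boundedly many semialgebraic conditions of bounded dimension and degree. This is compatible with the hardness result of Gu et al. (2025), because power is claimed only for bounded cores.

## 4 Optimality results for Gaussian models

Unless stated otherwise, the positive constants $c,C,p_0$ depend only on $d$, $\alpha$ and an arbitrary $\eta\in(0,1)$.

### 4.1 Power

Put

$$\theta_n(r)=\frac1{\sqrt n}+\frac rn+\kappa\sqrt{\frac rn}.$$

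**Theorem 2.** *Let $r=\sqrt p$ for Method A and $r=p$ for Method B. If $n\ge Cp$, then for every model in $\mathcal G(d,\kappa)$,*

$$P\big[\{j:\Delta_j\ge C\theta_n(r)\}\subseteq\hat S\subseteq S^*\big]\ge1-\alpha-\eta.$$

The proof is in Appendix A. Neither method uses $\kappa$ or the margins.

### 4.2 Lower bounds

**Theorem 3.** *Let $p\ge p_0$ and $\kappa\ge0$. Fix any core with $|B|\le d$ and any $j\in B$. In each of the following cases one can add irrelevant variables, obtaining a model in $\mathcal G(d,\kappa)$, such that $P[j\in\hat S]\le\alpha+\eta$ for every estimator of the stated kind:*

*(i) $\hat S$ is valid and $\Delta_j\le c/\sqrt n$;*

*(ii) $\hat S$ is valid and $n\le cp$;*

*(iii) $\hat S$ is valid, the core is (1), and $\theta\le c\kappa p^{1/4}/\sqrt n$;*

*(iv) $\hat S$ is local and $\Delta_j\le cp/n$;*

*(v) $\hat S$ is local, the core is (1), and $\theta\le c\kappa\sqrt{p/n}$.*

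*Validity and level are needed only for nonsingular Gaussian laws. The irrelevant variables can be taken mutually independent in (i)–(iii), and also in (iv) and (v) if $p$ is replaced by $p/\log p$ in the condition.*

The proof is in Appendix B.

### 4.3 Sample sizes

Let $n_{\rm all}$ be the least $n$ for which some valid $\hat S$ contains $\{j:\Delta_j\ge\theta\}$ with probability at least $1/2$ throughout $\mathcal G(d,\kappa)$. Define $n_{\rm loc}$ in the same way for local estimators.

**Theorem 4.** *For $p\ge p_0$, $0<\theta\le1$ and $\kappa\ge0$, with constants depending only on $d$ and $\alpha$,*

$$n_{\rm all}\asymp p+\frac{1+\kappa^2\sqrt p}{\theta^2},\qquad n_{\rm loc}\asymp\frac p\theta+\frac{1+\kappa^2p}{\theta^2}.$$

*Methods A and B attain these orders.*

**Proof.** Take $\eta<1/2-\alpha$. Theorems 1 and 2 give the upper bounds, since $\sqrt p/\theta\le p+\theta^{-2}$. Theorem 3, applied to (1), shows that each term is necessary. $\square$

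**Remark.** The loss is due to locality and not to taking an intersection. Any valid $\hat S$ is the intersection of the sets accepted by the level-$\alpha$ tests "reject $H_{0,S}$ if $\hat S\not\subseteq S$". For Method A, these tests look outside $S$.

### 4.4 Confidence intervals

Locality is costly even when the margins are large.

**Theorem 5.** *Fix $\kappa$ and a core for which $\gamma^*$ is unique, and let $j\in S^*$. Constants may now depend on $\kappa$ and the core. Let $p\ge p_0$ and $n\ge Cp$.*

*(i) For any irrelevant variables with shift at most $\kappa$, with probability at least $1-\eta$, all $\gamma\in\hat\Gamma$ satisfy*

$$|\gamma_j-\gamma_j^*|\le\begin{cases}Cn^{-1/2}&\text{for Method A},\\ C(n^{-1/2}+p/n)&\text{for Method B}.\end{cases}$$

*(ii) There are irrelevant variables with mean zero for which every local $\hat\Gamma$ contains, with probability at least $1-\alpha-\eta$, a vector with $|\gamma_j-\gamma_j^*|\ge cp/n$.*

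The proof is in Appendix C. The condition $n\gtrsim p$ cannot be dropped: Theorem 3(ii), applied to $\hat S=\bigcap_{\gamma\in\hat\Gamma}\operatorname{supp}\gamma$, shows that for $n\le cp$ no valid confidence set reliably excludes $\gamma_j=0$.

## 5 Discussion and future work

The variables left out of a candidate set carry evidence about whether its invariance is real. Using that evidence saves up to a factor $\sqrt p$ in sample size, and no valid procedure saves more in the models studied here.

Our results concern orders of magnitude for two environments. The constants of Method A are conservative and grow like $d^{O(d)}$, so practical use would need a sharper calibration. The optimal dependence on $d$ remains open. So does the case of many nuisance variables that are strongly correlated with the causes, where Theorem 1 still holds but Theorem 2 does not apply.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

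Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Statist. Soc. B* 82.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46.

Goddard, A., Xiang, Y. and Soloveychik, I. (2022). Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

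Heinze-Deml, C., Peters, J. and Meinshausen, N. (2018). Invariant causal prediction for nonlinear models. *J. Causal Inference* 6.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Leamer, E. E. (1983). Let's take the con out of econometrics. *Amer. Econ. Rev.* 73.

Li, J. and Goeman, J. J. (2024). On the error control of invariant causal prediction. arXiv:2401.03834.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Martinet, G., Strzalkowski, A. and Engelhardt, B. (2022). Variance minimization in the Wasserstein space for invariant causal prediction. *AISTATS*.

Patel, R. (2026). What environment invariance identifies: minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Statist. Soc. B* 78. arXiv:1501.01332.

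Pfister, N., Bühlmann, P. and Peters, J. (2019). Invariant causal prediction for sequential data. *J. Amer. Statist. Assoc.* 114.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

## Appendix A. Proof of Theorem 2

Write $\sigma_e(F)$ for the population standard deviation of a form in sample $e$, and $\mathrm{cc}$ for the population version of $\widehat{\mathrm{cc}}$. Forms have mean zero in samples 1 and 2, and mean $E_0F=(EF^1-EF^2)/\sqrt2$ in sample 0. Moreover $\sigma_0^2=(\sigma_1^2+\sigma_2^2)/2$, so $k(G)$ is the maximum of $E_0W/\sigma_0(W)$ over forms in $X_G$. Put $\lambda=\sqrt{\log p/m}$.

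**A good event.** The singular values of an $m\times l$ standard Gaussian matrix, $l\le m$, lie in $\sqrt m\pm(\sqrt l+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For $n\ge Cp$, the following hold together with probability at least $1-\eta/2$.

(E1) For all forms, $s_e(F)$ and $\|F\|_e$ are within a factor $\sqrt2$ of $\sigma_e(F)$ for $e=1,2$, and $\|F-\langle F,1\rangle_0\|_0\le\sqrt2\sigma_0(F)$. In particular, (3) holds for every set of columns.

(E2) For all disjoint $A,G$ of size at most $d$,

$$|\widehat{\mathrm{cc}}(A,G)-\mathrm{cc}(A,G)|\le C\lambda,\qquad\hat k(G)\le C(k(G)+\lambda),\qquad k(G)\le C(\hat k(G)+\lambda).$$

(E3) For $e=1,2$, all core forms $F$ and all forms $W$, we have $\|F^2\|_e\le C\sigma_e(F)^2$ and

$$|\langle F,W\rangle_e-\operatorname{Cov}_e(F,W)|\le C\sqrt{p/m}\,\sigma_e(F)\sigma_e(W),\qquad|\langle W,1\rangle_0-E_0W|\le C\sqrt{p/m}\,\sigma_0(W).$$

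If $W$ is also a core form, $p$ may be replaced by 1.

Here (E1) is the singular value bound. For (E2), combine it and the Gaussian tail bound for sample means with a union bound over sets of at most $2d$ predictors. For (E3), apply Markov's inequality to the summed fourth powers and summed squared errors in $\sigma_e$-orthonormal bases.

**The list contains a good set.** Run step 2 on any set $S$ of columns, and let $A$ be maximal among the listed subsets of $B$. Suppose $D=(B\cap S)\setminus A$ is nonempty. Then $|A|<d$, and by maximality the sets $G_1,G_2$ chosen at $A$ avoid $B$. Thus

$$\widehat{\mathrm{cc}}(A,D)\le\widehat{\mathrm{cc}}(A,G_1)\le C\lambda,\qquad\hat k(D)\le\hat k(G_2)\le C(\kappa+\lambda).$$

Independence of the irrelevant variables from the core gives $\mathrm{cc}(A,S\setminus A)=\mathrm{cc}(A,D)$ and $k(S\setminus A)^2\le k(D)^2+\kappa^2$. Whether or not $D$ is empty, we conclude that

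$$\mathrm{cc}(A,S\setminus A)\le C\lambda,\qquad k(S\setminus A)\le C(\kappa+\lambda).\tag{7}$$

**The tolerances are small.** We claim that for this $A$,

$$\hat\rho_A\le C\sqrt{r/n},\qquad\hat\kappa_A\le C(\kappa+\sqrt{r/n}).\tag{8}$$

For $\xi=f_i^eZ^e$, the norm $\|\bar\xi\|$ is the maximum of $\langle f_i^e,W\rangle_e/s_e(W)$ over forms in $X_{S\setminus A}$, and similarly for $\xi=Z^0$. Hence (E1), (E3) and (7) give (8) with $r=p$, simultaneously for all $S$. This settles the claim for Method B.

For Method A, take $S=\{1,\dots,p\}$ and condition on pilot data satisfying their parts of (E1) and (E2). If $k(A^c)>1$, then $\hat\kappa_A\le C(k(A^c)+\sqrt{p/m})\le Ck(A^c)$, which suffices by (7). So we need to examine $\xi=Z^0$ only when $k(A^c)\le1$.

For each of the at most $2d+3$ remaining vectors $\xi$, Gaussian moment bounds give $M=E\xi\xi^t\preceq CI$ and $E\|\xi\|^8\le Cp^4$. Thus $\|M\|_F\le C\sqrt p$ and

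$$P[\max_i\|\xi_i\|>L]\le Cmp^4/L^8\le C/m.$$

By (2), $EQ_2=\|M\|_F^2$ and Markov's inequality, all these vectors satisfy

$$t(\xi)^2\le C(\|E\xi\|^2+\sqrt p/m)$$

with probability at least $1-\eta/2$. By (7), $\|E\xi\|\le C\lambda$ for $e=1,2$, and $\|E\xi\|\le C(\kappa+\lambda)$ for $e=0$. As $\log p\le C\sqrt p$, this proves (8) with $r=\sqrt p$.

**Conclusion.** By (8), $\omega_A\le C\sqrt{r/n}\le1$ when $n/p$ is large enough. Also $\tau_A\le C(n^{-1/2}+r/n)$ and $\hat\kappa_A\omega_A\le C\theta_n(r)$. All forms in (4) are core forms, so (E1) and (E3) turn (4) into

$$\rho_e(g)\le C(n^{-1/2}+r/n),\qquad\delta(g)\le C\theta_n(r)\qquad\text{for all }g\in\mathcal C_A,\tag{9}$$

where $g$ is padded with zeros. If $\Delta_j$ exceeds the second bound, every $g\in\mathcal C_A$ has $g_j\ne0$.

Now intersect with the coverage event from the proof of Theorem 1. For Method A, the set $\mathcal C_A$ is then nonempty, so $j\in A$ and $j\in\hat S$. For Method B, $S^*$ is accepted, while every $S\not\ni j$ has an empty $\mathcal C_A$ and is rejected. $\square$

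## Appendix B. Proof of Theorem 3

Write $V$ for the core and $Z$ for the $q=p-|B|$ irrelevant variables. Bold letters denote data, with $N=2n$ rows.

### B.1 A surrogate cause

Let $\gamma$ have support $T\subseteq B$, with $\sigma$ as in Section 2.2. Decompose

$$(Y^e-X^e\gamma)/\sigma=\mu+\ell_e+\tilde\varepsilon^e.$$

Here $\mu$ is the mean in environment 1, $\ell_e$ is affine in $X_T^e$, and $\tilde\varepsilon^e\sim\mathcal N(0,v_e)$ is independent of $X_T^e$. Definition 3 gives

$$E\ell_e^2\le2b^4\quad\text{and}\quad1-2b^2\le v_e\le1\qquad\text{if }\delta(\gamma)\le b^2\le\tfrac14.\tag{10}$$

**Lemma 2.** *For $b>0$ define $1/v=b^2+\max_e1/v_e$ and $\psi_e=\sqrt{1/v-1/v_e}\,/b$. With an independent $\xi\sim\mathcal N(0,1)$, put*

$$h^e=b\psi_e\tilde\varepsilon^e+\frac{\ell_e}{bv\psi_e},\qquad W^e=\psi_e(h^e+\xi).$$

*Then the predictors $(X_T,W)$ satisfy the invariance hypothesis. If $\delta(\gamma)\le b^2\le1/4$, then $E(h^e)^2\le16b^2$.*

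**Proof.** We have

$$(Y^e-X^e\gamma)/\sigma-bvW^e=\mu+(v/v_e)\tilde\varepsilon^e-bv\psi_e\xi.$$

This variable is $\mathcal N(\mu,v)$ and uncorrelated with $(X_T^e,W^e)$, hence independent of it. Under (10), $1\le\psi_e^2\le5$ and $1/v\le9/4$, which gives the moment bound. $\square$

For the core (1), with $\gamma=0$ and $b=\theta/a$, the surrogate is

$$W^e=a1_{e=2}+(\theta/a)Y^e+\xi.\tag{11}$$

### B.2 Proof of (i)–(iii)

In each case we show that the data law is within total variation $\eta$ of a mixture of nonsingular Gaussian models, each satisfying Assumption 1 with a set that omits $j$. Under such a mixture, $P[j\in\hat S]\le\alpha$.

**(i)** Take independent standard normal $Z$. Choose $\gamma$ with support $T\subseteq B\setminus\{j\}$ and $\delta(\gamma)\le b^2=2c/\sqrt n$. Replace the conditional law $\mathcal N(\mu+\ell_e,v_e)$ of the scaled residual given $X_T^e$ by $\mathcal N(\mu,1)$. Keep the law of $X_T^e$ and the conditional law of the other predictors given $(Y^e,X_T^e)$. Now $\gamma$ satisfies Assumption 1. By (10), the Kullback–Leibler divergence between the data laws is at most $3Nb^4=24c^2$. Pinsker's inequality completes this case.

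**(ii)** Again take independent standard normal $Z$. Let $W$ be the surrogate for $\gamma=0$ and $b=1$. For a unit vector $u\in\mathbb R^q$ and $\nu>0$, replace $Z$ by $Z(I-uu^t)+\nu Wu^t$. Then $W$ is a linear function of the new variables, and Assumption 1 holds with a set inside $B^c$.

Mix over uniform $u$ and condition on $\mathbf V$. Both laws of $\mathbf Z$ are invariant under right multiplication by orthogonal matrices. Their distance therefore equals that between the two laws of $\mathbf Z\mathbf Z^t$. These are the Wishart law $\mathcal W_N(q)$, and $\mathcal W_N(q-1)$ shifted by the independent matrix $\nu^2\mathbf W\mathbf W^t$. The Wishart laws have densities, so the effect of the shift vanishes in total variation as $\nu\to0$.

The density ratio of $\mathcal W_N(q)$ to $\mathcal W_N(q-1)$ is proportional to $\det^{1/2}$. Under the latter law, the determinant is a product of independent $\chi^2_{q-i}$ variables, $i=1,\dots,N$. The Gaussian Poincaré inequality gives $(E\chi_l)^2\ge l-1$. The chi-squared divergence is therefore at most

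$$\prod_{i=1}^N\frac{q-i}{q-i-1}-1=\frac N{q-N-1},$$

which is small for $n\le cp$.

**(iii)** Put $M=\lfloor q/2\rfloor$. Take independent $Z_{k,\pm}\sim\mathcal N(\kappa1_{e=2}/\sqrt M,1)$ for $k\le M$, and let any remaining variable be standard normal. The shift is $\kappa$.

For $s\in\{\pm1\}^M$ and $b=\theta/\kappa$, add $\pm s_kbY/\sqrt M$ to $Z_{k,\pm}$. Then $M^{-1/2}\sum_kZ_{k,s_k}$ has the form (11), and the contrasts of these $M$ variables are independent noise. They thus form an invariant set.

Mix over uniform $s$. Given $\mathbf V$, one plus the chi-squared divergence from the original law equals

$$E_{s,s'}\exp(2b^2\|\mathbf Y\|^2s^ts'/M)\le\exp(2b^4\|\mathbf Y\|^4/M).$$

Since $E\|\mathbf Y\|^2\le3n$ and $b^2n\le c^2\sqrt p$, Markov's inequality makes the total variation at most $\eta$ for small $c$. $\square$

### B.3 Selecting a surrogate from noise

**Lemma 3.** *Given $\eta$, there is $c>0$ such that the following holds for all large $q$, all $n$ and all $a\ge0$. There are $q$ nonsingular Gaussian irrelevant variables, with shift at most $3a$ and with mean zero if $a=0$, that have this property.*

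*Let $h^e$ be affine functions of $V^e$ with $nE(h^e)^2\le cq$. Then there are a random set $J\subseteq B^c$ of fixed size and invertible matrices $L_J$, depending only on $J$, such that $(J,\mathbf V,\mathbf Z_JL_J)$ is within total variation $\eta$ of the following ideal law. The set $J$ is independent of the data matrix, whose rows are independent copies of*

$$(V^e,\ a1_{e=2}+h^e+\xi,\ H),$$

*where $(\xi,H)$ is a standard normal vector independent of $V^e$.*

*If the condition is $nE(h^e)^2\le cq/\log q$, the irrelevant variables can be taken independent.*

**Proof.** We use $M=\lfloor(q-1)/2\rfloor$ quantities, each measured twice, and a measurement of their total. Let $t=\eta/2$ and $\nu=t/\sqrt{NM}$. With independent standard normal $H_k,\xi_k,\xi_0$, put

$$Z_{k,\pm}=H_k\pm\nu\xi_k\ \ (k\le M),\qquad Z_0=\sum_kH_k-\frac{\nu\sqrt M}t\Big(\sqrt{1-t^2}\,\xi_0+a1_{e=2}\Big).$$

Any remaining variable is independent standard normal. This law is nonsingular and has shift $a/\sqrt{2(1-t^2)}\le a$.

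For $s\in\{\pm1\}^M$, let $J(s)$ consist of $Z_0$ and the $Z_{k,s_k}$. An invertible linear map takes these variables to $(W_s,(Z_{k,s_k})_k)$, where

$$W_s=\frac t{\nu\sqrt M}\Big(\sum_kZ_{k,s_k}-Z_0\Big)=a1_{e=2}+\sqrt{1-t^2}\,\xi_0+\frac t{\sqrt M}\sum_ks_k\xi_k.$$

Condition on $\mathbf V$. For small $c$, the event $\|\mathbf h\|\le t\sqrt{2M/\pi}$ has probability at least $1-\eta/2$. Off this event, choose $s$ uniformly. On it, write $\mathbf h=\|\mathbf h\|\mathbf u$ with $\|\mathbf u\|=1$, and put $\zeta_k=\mathbf u^t\boldsymbol\xi_k$. Draw independent signs $D_k$ with mean $\|\mathbf h\|/(t\sqrt{2M/\pi})$, and set $s_k=D_k\operatorname{sign}\zeta_k$.

By symmetry, $s$ is uniform and independent of $((s_k\boldsymbol\xi_k)_k,\boldsymbol\xi_0,\mathbf H)$. Orthogonally to $\mathbf u$, the vectors $s_k\boldsymbol\xi_k$ are standard normal and independent of their components along $\mathbf u$. The component of $tM^{-1/2}\sum_ks_k\boldsymbol\xi_k$ along $\mathbf u$ is

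$$\Theta=tM^{-1/2}\sum_kD_k|\zeta_k|,$$

with mean $\|\mathbf h\|$ and variance at most $t^2$.

Replacing $\Theta$ by an independent $\Theta'\sim\mathcal N(\|\mathbf h\|,t^2)$, and $\mathbf Z_{k,s_k}$ by $\mathbf H_k$, produces exactly the ideal law. Given everything except $(\boldsymbol\xi_0,\mathbf H)$, the actual and ideal vectors are Gaussian with equal covariance. Their squared Mahalanobis distance is

$$\frac{(\Theta-\Theta')^2}{1-t^2}+\nu^2\sum_k\|\boldsymbol\xi_k\|^2,$$

with expectation at most $5t^2$. The total variation is thus at most $\sqrt{5t^2/(2\pi)}\le\eta/2$, which proves the first claim.

For the second claim we use rejection sampling. Put $M=\lfloor q/12\rfloor$ and $Z_k=\xi_k+a1_{e=2}/\sqrt M$ for $k\le q$. The shift is at most $3a$ for large $q$. With probability at least $1-\eta/2$, the number $x=\|\mathbf h\|/\sqrt M$ satisfies $x^2\le1/(4\log q)$.

On this event, let $f$ be the density of $\mathcal N(x,1)$ conditioned on $(-\infty,1/x]$. It is at most $6\varphi$, where $\varphi$ is the standard normal density. Accept column $k$ with probability $f(\zeta_k)/(6\varphi(\zeta_k))$, where again $\zeta_k=\mathbf u^t\boldsymbol\xi_k$. Off the event, accept with probability $1/6$. The acceptance indicators are then i.i.d. with mean $1/6$ and independent of $\mathbf V$.

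Let $J$ be the first $M$ accepted columns, or a fixed set if there are too few, which has probability $o(1)$. Given the indicators, the selected $\zeta_k$ are i.i.d. with density $f$. Removing the truncation costs at most $M\exp\{-(1/x-x)^2/2\}\le3/q$ in total variation. An orthogonal $L_J$ with constant positive first column then gives the ideal law. $\square$

### B.4 Proof of (iv) and (v)

**(iv)** By (ii), we may assume that $p/n$ is bounded. For small $c$, choose $\gamma$ with support $T\subseteq B\setminus\{j\}$ and $\delta(\gamma)\le b^2=2cp/n\le1/4$. Lemma 2 gives $h^e$ with $nE(h^e)^2\le32cp$.

Apply Lemma 3 with $a=0$, and multiply all irrelevant variables in environment $e$ by $\psi_e$. Under the ideal law, given $J$, the observations of $(Y,X_{T\cup J})$ come from a nonsingular Gaussian model satisfying $H_{0,T\cup J}$. A local test sees nothing else, so under the actual law it rejects $T\cup J$ with probability at most $\alpha+\eta$. If it accepts, then $j\notin\hat S$.

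**(v)** Apply Lemma 3 with $a=\kappa/3$ and $h^e=(\theta/a)Y^e$, for which $nE(h^e)^2\le18c^2p$. By (11), $H_{0,J}$ holds under the ideal law, and we conclude as before.

For independent irrelevant variables, use the second part of Lemma 3 with $p/\log p$ in place of $p$. $\square$

## Appendix C. Proof of Theorem 5

**(i)** By the observation after Definition 3, there is $\delta_0>0$, depending only on the core, such that $\delta(g)<\delta_0$ implies $H_{0,\operatorname{supp}g}$.

Work on the event of probability at least $1-\eta$ on which (9) holds. Let $\gamma\in\hat\Gamma$, and let $A$ be the good set of Appendix A. For Method B, take it from the list of a set $S$ with $\gamma\in\hat\Gamma_S$. If $n/p$ is large enough, then $g=\gamma_A$ has $\delta(g)<\delta_0$.

The regression vector on $\operatorname{supp}g$ therefore satisfies Assumption 1, and so equals $\gamma^*$. In particular $j\in A$. Moreover,

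$$\rho_1(g)^2=\frac{x}{x+\operatorname{Var}(Y^1-X^1\gamma^*)},\qquad x=(g-\gamma^*)^t\Sigma^1(g-\gamma^*).$$

Now (9) gives $|\gamma_j-\gamma_j^*|\le C(n^{-1/2}+r/n)$. For $r=\sqrt p$, the first term dominates.

**(ii)** Let $\varepsilon^e$ be the centred residual $Y^e-X^e\gamma^*$, with variance $\sigma^2$. Apply Lemma 3 with $a=0$ and $h^e=b(X_j^e+\varepsilon^e)$, where $b^2$ is a small multiple of $p/n$. Put $W=h+\xi$ and $\lambda=b\sigma^2/(1+b^2\sigma^2)$. Under the ideal law,

$$\varepsilon-\lambda(W-bX_j)=\varepsilon-\lambda(b\varepsilon+\xi)$$

is independent of $(X_{S^*},W,H)$, and its law does not depend on $e$.

Given $J$, the hypothesis $H_{0,\gamma,S^*\cup J}$ therefore holds for a vector with $\gamma_j=\gamma_j^*-\lambda b$. Under the actual law, $\hat\Gamma_{S^*\cup J}$ contains this vector with probability at least $1-\alpha-\eta$. Since $\lambda b\ge cp/n$, the claim follows. $\square$
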